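# Resolved Intervention for Fairness: A Randomized Approximation Scheme for Undirected Network Diversion

Claude

*Autonomous unpublished manuscript*

## Abstract

A protected attribute may legitimately influence a decision through a *resolving* variable. We study the cheapest way to delete edges from an undirected graphical model so that 1) every path from the protected attributes to the target passes through a resolving variable, and 2) at least one such path survives. This task contains undirected **Network Diversion**, whose exact complexity is a long-standing open question. We give a randomized polynomial-time approximation scheme for both problems, on all undirected graphs with nonnegative rational costs. First, we use Menger's theorem to replace the two connectivity requirements by one condition that is preserved under unions of cuts. Next, we prove a general reduction: for any hereditary notion of a safe component, securing a path between two vertices can be approximated almost as well as securing a given vertex set. Finally, we apply the reduction twice, starting from minimum cut. The result is a $(1+\varepsilon)$-approximation in time $n^{O(1/\varepsilon^6)}$ times a polynomial in the input length.

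## 1 Introduction

A model that sets insurance prices or ranks applicants can be made fair by removing dependencies from its graph. Each removal has a price, and some dependencies must stay. Chen, Chen, Dong and Huang [4] formalize this trade-off as *Minimal-Cost Intervention*: cut the protected attributes off from the target while keeping the essential features dependent on it. They show that the problem is NP-complete on directed acyclic graphs.

Their motivating example asks for something finer. In the Berkeley admissions data, gender may affect admission through the choice of department, but not in any other way. A suitable intervention should destroy the unresolved paths and keep the resolved one. Both sides of the cut then have something to keep connected: the protected attribute and the target must each still reach the resolving variable.

For a single resolving edge, this is the Network Diversion problem of operations research [7]. Whether it is polynomial or NP-hard on undirected graphs is open [3], and we know of no earlier polynomial-time algorithm with a nontrivial approximation guarantee on general undirected graphs. We show that ratio $1+\varepsilon$ is achievable in randomized polynomial time for every fixed $\varepsilon>0$. All our results concern undirected graphs, and we do not settle the exact complexity.

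We begin with background on resolving variables and connectivity-preserving cuts. We then state the problem and rewrite its constraints. Next we state the general reduction and derive the approximation scheme from it. The last two technical sections prove the reduction, using a sampling lemma whose proof is in Appendix A.

## 2 Background

### 2.1 Fairness through Resolving Variables

Kilbertus et al. [13] call discrimination *unresolved* when some path from a protected attribute to the decision avoids all resolving variables. We use this notion for Markov networks. There, separation of $\mathbf P$ from $T$ by $\mathbf R$ guarantees $\mathbf P\perp\!\!\!\perp T\mid\mathbf R$ for every distribution that factorizes over the graph. As in [4], dependence is read from the graph: two variables are dependent when a path joins them.

Throughout, $G=(V,E)$ is undirected, $n=|V|$, and $c$ gives the edge costs. For $Z\subseteq V$, let $\delta(Z)$ be the set of edges with exactly one end in $Z$, and let $d(Z)=c(\delta(Z))$. For disjoint sets, $c(Z,Z')$ is the cost of the edges between them. A vertex set is *connected* if it induces a connected subgraph. Note that $d(K')\le d(K)$ whenever $K'$ is a component of $G[K]$.

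### 2.2 Cuts that Preserve Connectivity

**Definition 1** (Connectivity-Preserving Minimum Cut [11]). *Given vertices $s_1,s_2,t$, delete a cheapest edge set that separates $t$ from $s_1$ and $s_2$ but leaves $s_1$ and $s_2$ connected.*

The hardness proof of [4] goes through a directed form of this problem. For the undirected form, Duan obtained ratio $O(\sqrt n)$ [8] and then $O(\log n)$ [9]. For the directed form he obtained $O(\sqrt n)$ [10]. Only one side of the cut is constrained in these problems.

**Definition 2** (Network Diversion [7]). *Given vertices $s,t$ and an edge $e$, delete a cheapest edge set so that an $s$–$t$ path remains and every remaining $s$–$t$ path uses $e$.*

The directed version is NP-hard [6]. The undirected version is solvable in polynomial time on planar graphs [1, 2]. See [3] for its status on general graphs and for parameterized results.

We borrow three ideas. Building a solution as a chain of pieces and paying for each boundary separately appears in [9]. Contracting at random so that an unknown cut survives with inverse polynomial probability is Karger's method [12]. Lemma 6 is a variant of the multiflow theorem of Lovász [14] and Cherkassky [5].

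## 3 Resolved Intervention on Undirected Models

### 3.1 Problem Statement

An instance of *Resolved Intervention* consists of:

- an undirected graph $G$ with nonnegative rational edge costs $c$;
- a target $T$;
- a nonempty set $\mathbf P$ of protected variables, not containing $T$;
- a set $\mathbf R$ of resolving variables, disjoint from $\mathbf P\cup\{T\}$.

The task is

$$\min_{F\subseteq E} c(F)\quad\text{s.t. } G-F \text{ has a } \mathbf P\text{–}T \text{ path, and every such path meets } \mathbf R. \tag{1}$$

**Theorem 1.** *For every $\varepsilon\in(0,1]$ there is a randomized algorithm for Resolved Intervention, and one for undirected Network Diversion, with the following guarantees. It recognizes infeasible instances. Otherwise it returns a feasible solution, whose cost is at most $(1+\varepsilon)\mathrm{OPT}$ with probability at least $1/2$. Its running time is $n^{O(1/\varepsilon^6)}$ times a polynomial in the input length.*

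Repetition makes the failure probability exponentially small. Both problems reduce to the following one.

**Definition 3** (Two-Channel Cut). *Given a connected graph, distinct vertices $s,t$ and a vertex set $Y$, delete a cheapest edge set so that $s$ and $t$ lie in different components, each of which meets $Y$.*

**Lemma 1.** *Network Diversion and Resolved Intervention each reduce, without loss in cost, to at most $n$ instances of Two-Channel Cut.*

*Proof.* For Network Diversion with $e=uv$, remove $e$ and take $Y=\{u,v\}$. If $s$ and $t$ are now disconnected, the empty set is optimal or there is no solution. Otherwise restrict the graph and $Y$ to their component.

For (1), contract $\mathbf P$ to a vertex $s$ and put $t=T$. The instance is again trivial unless $s$ and $t$ lie in one component $G_0$ of $G-\mathbf R$. Deleting edges outside $G_0$ never helps. For each component $C$ of $G-V(G_0)$, let $Y_C$ be the set of its neighbors in $G_0$. Any solution of $(G_0,s,t,Y_C)$ satisfies (1).

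Conversely, let $F$ satisfy (1). Let $S_0$ be the component of $s$ in $G_0-F$, let $S_2$ be the component of $t$ in $G_0-S_0$, and let $S_1=V(G_0)\setminus S_2$. Both $S_1$ and $S_2$ are connected, and all edges between them belong to $F$. The surviving $s$–$t$ path must therefore pass from $S_1$ to $S_2$ through some $C$. So the edges between $S_1$ and $S_2$ solve $(G_0,s,t,Y_C)$. □

We may assume that costs are positive integers. To arrange this, clear denominators and replace each cost $c(e)$ by $Mc(e)+1$, where $M=\lceil 3|E|/\varepsilon\rceil$. A $(1+\varepsilon)$-approximation for the new costs has old integer cost at most $(1+\varepsilon)\mathrm{OPT}+2\varepsilon/3$. That cost is zero if $\mathrm{OPT}=0$, and at most $(1+2\varepsilon)\mathrm{OPT}$ otherwise. We also merge parallel edges by adding their costs.

From now on, $G$ is simple and connected, with positive integer costs.

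### 3.2 More on Dependency

Feasibility for Two-Channel Cut is not monotone: deleting more edges can destroy a channel. This makes partial solutions hard to combine. We therefore pass to a monotone condition.

**Definition 4** (safe family). *A safe family is a family $\mathcal S$ of subsets of $V$ that is closed under taking subsets and does not contain $V$. An edge set $F$ **secures** a vertex if the component of that vertex in $G-F$ belongs to $\mathcal S$. It **links** $u$ and $v$ if it secures every vertex of some $u$–$v$ path of $G$.*

The path may use edges of $F$, and it may be a single vertex. Both properties persist when $F$ grows.

For an instance of Two-Channel Cut, put $X=\{s,t\}$ and

$$\mathcal S^*=\{Z\subseteq V:\text{ some } X\text{–}Y \text{ path avoids } Z\}.$$

**Lemma 2.** *(a) If the instance is feasible, some connected $S\in\mathcal S^*$ meets both $X$ and $Y$ and has $d(S)\le\mathrm{OPT}$.*

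*(b) If $F$ links a vertex of $X$ to a vertex of $Y$ with respect to $\mathcal S^*$, then a feasible solution contained in $F$ can be found in polynomial time.*

*Proof.* (a) Take the component of $s$ in an optimal solution. The component of $t$ contains an $X$–$Y$ path that avoids it.

(b) Every component of $G-F$ belongs to $\mathcal S^*$. Those that meet the secured path do so by definition, and the others are avoided by that path.

In $G$, contract each component of $G-F$ to one vertex. No single vertex of the contracted graph meets all paths from the image of $X$ to the image of $Y$. By Menger's theorem there are two vertex-disjoint such paths. They expand to disjoint connected sets $S_1\ni s$ and $S_2\ni t$, each meeting $Y$. Since $S_1$ is a union of components of $G-F$, the feasible solution $\delta(S_1)$ is contained in $F$. □

## 4 From Securing Sets to Linking Pairs

**Definition 5** (oracle). *A $\beta$-oracle for $\mathcal S$ takes $A\subseteq V$ and returns either nothing or an edge set that secures every vertex of $A$. If $A\in\mathcal S$, then with probability at least $1/2$ it returns a set of cost at most $\beta\min\{d(Z):A\subseteq Z\in\mathcal S\}$.*

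An oracle is told which vertices to secure. The next theorem says that choosing the path as well costs almost nothing in the ratio.

**Theorem 2.** *Let $\mathcal S$ be a safe family with a $\beta$-oracle, where $1\le\beta\le2$, and let $1/\varepsilon$ be a positive integer. There is a randomized algorithm that returns, for each pair $a,b\in V$, either nothing or an edge set $F(a,b)$ linking $a$ and $b$. With probability at least $1/2$, for all $a,b$ and all connected $S\in\mathcal S$ containing $a$ and $b$, a set is returned and*

$$c(F(a,b))\le(\beta+\varepsilon)\,d(S).$$

*The running time and the number of oracle calls are $n^{O(1/\varepsilon^6)}$ times a polynomial in the input length.*

We prove this in Sections 5 and 6.

*Proof of Theorem 1.* By Lemma 1 it suffices to treat Two-Channel Cut. An instance is feasible exactly when there are two vertex-disjoint $X$–$Y$ paths. We test this, and keep the cut around one of the paths as a fallback solution. We may assume that $1/\varepsilon$ is an integer.

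We first build a $(1+\varepsilon)$-oracle for $\mathcal S^*$. On $A=\emptyset$ it returns the empty set. For $A\neq\emptyset$, let $\mathcal S_A$ be the safe family of all sets disjoint from $A$. Minimum cut is a $1$-oracle for $\mathcal S_A$. Apply Theorem 2 to $\mathcal S_A$, and return the cheapest set $F=F(x,y)$ with $x\in X$ and $y\in Y$, if there is one.

The secured path avoids every component of $G-F$ that meets $A$. Hence $F$ secures $A$ with respect to $\mathcal S^*$. To bound its cost, suppose $A\subseteq Z\in\mathcal S^*$. Some component $S$ of $G-Z$ contains an $X$–$Y$ path. Then $S\in\mathcal S_A$ and $d(S)\le d(Z)$, so $c(F)\le(1+\varepsilon)d(Z)$ with probability at least $1/2$.

Now apply Theorem 2 to $\mathcal S^*$ with this oracle. By Lemma 2(a), with probability at least $1/2$ we obtain a set of cost at most $(1+2\varepsilon)\mathrm{OPT}$ that links $X$ to $Y$. Lemma 2(b) turns it into a solution. The two running times multiply, and rescaling $\varepsilon$ completes the proof. □

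The inner application is itself an approximation scheme for Definition 1. Use $\mathcal S_{\{t\}}$ and cut around the union of the components that meet the secured $s_1$–$s_2$ path.

## 5 Sampling inside an Unknown Cut

The algorithm for Theorem 2 keeps a *table*. For every unordered pair $u,v$, including $u=v$, it holds a price $\pi(u,v)\in[0,\infty]$. A finite price comes with an edge set of at most that cost which links $u$ and $v$. Links can be concatenated by taking unions. So a shortest-path computation, which only lowers prices, makes the table *closed*:

$$\pi(u,w)\le\pi(u,v)+\pi(v',w)\qquad\text{whenever } v=v' \text{ or } vv'\in E. \tag{2}$$

We need to measure the extra cost of a link once a set $A$ has been secured. Put $\sigma_A(v)=0$ for $v\in A$, and $\sigma_A(v)=\pi(v,v)$ otherwise. Let $\rho_A$ be the shortest-path distance on $V$ when two kinds of step are allowed:

- from any $u$ to any $v$, with length $\pi(u,v)$;
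- along an edge $uv\in E$, with length $\sigma_A(u)+\sigma_A(v)$.

Then $\rho_A\le\pi$, the distance $\rho_A$ does not increase as $A$ grows, and it vanishes within any connected subset of $A$.

Suppose $\Phi$ secures $A$. Add to $\Phi$ the table entries paid for along a shortest route from $u$ to $v$, and the entry for $(u,u)$ if $u\notin A$. The result links $u$ and $v$ at cost at most

$$c(\Phi)+\rho_A(u,v)+\sigma_A(u). \tag{3}$$

A *packing* gives nonnegative weights $y_p$ to paths with distinct ends, so that the total weight through each edge $e$ is at most $c(e)$. Every maximum packing below is a multicommodity flow. We compute it deterministically by linear programming, as a list of at most $n^4$ paths.

The procedure $\mathrm{Guess}(\mu,q)$ takes a scale $\mu>0$ and a positive integer $q$. Put $r=3\mu$ and $L=\lceil4\ln(4n)\rceil$. Call $v$ *expensive* if $\pi(v,v)\ge r$, and *cheap* otherwise. A *sample* of a packing includes each path $p$ independently with probability $y_p/(y_p+\mu)$.

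The procedure grows a subgraph $H$, which initially consists of the expensive vertices and no edges. The components of $H$ are called *groups*.

1. Compute a maximum packing of paths that use only cheap vertices and whose ends $u,v$ satisfy $\pi(u,v)\ge r$. Trim each path, starting from one end $u$, at its first vertex $w$ with $\pi(u,w)\ge r$. Add $L$ independent samples of this packing to $H$.
2. Repeat $L$ times: compute a maximum packing of paths whose ends lie in different groups, subject to at most $\mu$ weight ending in each group, and add a sample of it to $H$.
3. Choose $j\in\{0,\dots,16q\}$ uniformly, and then $j$ vertices independently and uniformly. Let $A$ be the union of the groups containing them.
4. Choose $j'\in\{0,\dots,400q^2\}$ uniformly. Repeat $j'$ times: compute a maximum packing of paths whose ends satisfy $\rho_A(u,v)>64r$, and add to $A$ the vertices of a uniformly chosen path from its list, if any. Return $A$.

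**Lemma 3** (sampling). *Let the table be closed. Let $Z$ be connected, with $k=d(Z)$ and $\mu\le k\le q\mu$, and assume that*

$$\pi(u,v)\le3\,d(K)\qquad\text{for all connected } K\subsetneq Z \text{ and all } u,v\in K. \tag{4}$$

*With probability at least $n^{-O(q^2)}$, the output $A$ of $\mathrm{Guess}(\mu,q)$ satisfies:*

*(i) $A\subseteq Z$, and $A$ contains every expensive vertex of $Z$;*

*(ii) every packing of paths inside $Z$ whose ends are at $\rho_A$-distance more than $64r$ has weight at most $k$.*

The proof is in Appendix A. We use the lemma through the following consequence: wherever $Z$ is still long, it must be narrow.

**Corollary 1.** *Suppose (i) and (ii) hold. Let $\emptyset\ne N\subseteq Z$, and put $h(v)=\rho_A(N,v)$ for $v\in Z$. For every $\theta\ge0$ and every integer $J\ge1$ there is a set $K\subseteq Z$ with*

$$\{h\le\theta\}\subseteq K\subseteq\{h\le\theta+68rJ\}\qquad\text{and}\qquad c(K,Z\setminus K)\le k/J.$$

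*Proof.* By (i), $\sigma_A<r$ on $Z$, so $h$ changes by less than $2r$ along each edge of $G[Z]$. For $0\le i<J$ put $\theta_i=\theta+68ri$. If some set $\{h>\theta_i+64r\}$ is empty, take $K=Z$.

Otherwise, for each $i$ take a maximum flow in $G[Z]$ from $\{h\le\theta_i\}$ to $\{h>\theta_i+64r\}$, using paths with no interior vertex in either set. These paths stay in the range $\theta_i-2r<h<\theta_i+66r$. The ranges are disjoint, so the $J$ flows together form a packing as in (ii). One of them therefore has value at most $k/J$, and the source side of its minimum cut is the required $K$. □

## 6 Approximation Algorithm

Put $q=2^{22}/\varepsilon^3$. Start with all prices infinite and make $n$ passes. A pass has three steps.

1. For each $\mu=2^j\varepsilon^3/2^{21}$ with $0\le j\le\log_2c(E)$, run $\mathrm{Guess}(\mu,q)$ independently $n^{Cq^2}$ times. Here $C$ is a sufficiently large absolute constant.
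2. Call the oracle on each output $A$. If it returns a set $\Phi$, record the link of price (3) for every pair $u,v$ for which that price is finite.
3. Give each pair the cheapest of its old entry and its recorded links. Then close the table.

Every finite entry is a valid link, whatever the random choices.

The analysis finds one part of the comparison set $S$ that is weakly attached to the rest. A single oracle call pays for almost all of that part, and induction pays for the rest.

*Proof of Theorem 2.* The time bound follows from the description. Put $\alpha=\beta+\varepsilon\le3$. We show that, with high probability, after pass $i$

$$\pi(a,b)\le\alpha\,d(S)\qquad\text{for all connected } S\in\mathcal S \text{ with } |S|\le i \text{ and all } a,b\in S. \tag{5}$$

For $i=0$ there is nothing to prove. Assume (5) for $i-1$. Fix $a,b$, and fix a set $S$ of least $d(S)$ among those covered by (5) for this pair and this $i$. Below, $\pi$ denotes the table at the start of pass $i$.

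*Choosing a window.* Put $\gamma=\varepsilon/24$. Call a nonempty connected set $Z\subseteq S$ a *window* if every component of $G[S\setminus Z]$ contains $a$ or $b$, and

$$c(Z,S\setminus Z)\le\gamma\,d(Z).$$

The set $S$ is a window. Let $Z$ be an inclusion-minimal window and put $k=d(Z)$. Since $G$ is connected and $Z\ne V$, we have $k\ge1$. Moreover,

$$d(S\setminus Z)=d(S)-k+2c(Z,S\setminus Z)\le d(S)-(1-2\gamma)k. \tag{6}$$

If one component of $G[S\setminus Z]$ contains both $a$ and $b$, then (6) and induction already give (5). Assume this does not happen.

If $a\in Z$, put $N_a=\{a\}$. Otherwise let $N_a$ be the set of vertices of $Z$ adjacent to the component of $a$ in $G[S\setminus Z]$. Define $N_b$ in the same way. Both sets are nonempty.

*A successful trial.* Take the scale $\mu$ for which $2^j\le k<2^{j+1}$. Then $\mu\le\varepsilon^3k/2^{21}$ and $k\le q\mu$. Condition (4) holds by induction. Call a trial *successful* if its set $A$ satisfies (i) and (ii) of Lemma 3 and the oracle returns $\Phi$ with $c(\Phi)\le\beta k$.

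Since $Z\in\mathcal S$, each trial at this scale succeeds with probability at least $n^{-O(q^2)}$. For large $C$, some trial succeeds with probability at least $1-1/(2n^3)$. Fix such a trial, and put $\ell=\varepsilon k/2$.

*Claim: $\rho_A(N_a,N_b)\le\ell$.* Suppose not. Let $h(v)=\rho_A(N_a,v)$ on $Z$, and put $J=1152/\varepsilon^2$. Our choice of $\mu$ gives $68rJ<\ell/3$ and $4r\le\ell/12$. Corollary 1, with $\theta=0$ and with $\theta=2\ell/3$, gives sets

$$N_a\subseteq K_1\subseteq\{h<\ell/3\},\qquad\{h\le2\ell/3\}\subseteq K_2\subseteq\{h\le\ell\},$$

each with $c(K_m,Z\setminus K_m)\le k/J$.

The set $D=K_2\setminus K_1$ avoids $N_a\cup N_b$. So it contains neither $a$ nor $b$, and it has no neighbor in $S\setminus Z$. Hence $c(D,S\setminus D)\le2k/J$.

Take a path from $N_a$ to $N_b$ in $Z$. It starts at $h=0$, ends at $h>\ell$, and changes $h$ by less than $2r$ per edge. It therefore has a subpath inside $\{\ell/3\le h\le2\ell/3\}\subseteq D$ whose ends $u,v$ satisfy

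$$\rho_A(u,v)\ge\ell/3-4r\ge\ell/4.$$

Let $W_0$ be the component of $G[D]$ containing this subpath. Form $W$ by adding to $W_0$ every component of $G[S\setminus W_0]$ that contains neither $a$ nor $b$. Then $W$ is connected, every component of $G[S\setminus W]$ contains $a$ or $b$, and $c(W,S\setminus W)\le2k/J$.

Every vertex of $(S\setminus Z)\cup N_a\cup N_b$ is joined to $a$ or $b$ within $S\setminus W_0$. Thus $W\subsetneq Z$, and (4) gives

$$d(W)\ge\pi(u,v)/3\ge\ell/12=\varepsilon k/24.$$

It follows that $c(W,S\setminus W)\le\varepsilon^2k/576\le\gamma\,d(W)$. So $W$ is a smaller window, a contradiction. This proves the claim.

*Adding up.* Choose $u\in N_a$ and $v\in N_b$ with $\rho_A(u,v)\le\ell$. By (3), the pass records a link between them of price at most $\beta k+\ell+r$.

If $a\notin Z$, let $W_a$ be its component in $G[S\setminus Z]$. By induction, the table links $a$ to a neighbor of $u$ in $W_a$ at price at most $\alpha\,d(W_a)$. The same holds for $b$ and $v$. The boundaries of these components add up to $d(S\setminus Z)$. By (2) and (6), the new price of $(a,b)$ is at most

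$$\alpha\big(d(S)-(1-2\gamma)k\big)+\beta k+\ell+r\;\le\;\alpha\,d(S)-\varepsilon k+\frac{\varepsilon k}{4}+\frac{\varepsilon k}{2}+r\;\le\;\alpha\,d(S).$$

A union bound over $n$ passes and at most $n^2$ pairs shows that (5) holds for $i=n$ with probability at least $1/2$. □

## 7 Conclusion

In an undirected model, the influence of protected attributes can be confined to the resolving variables, and kept there, at nearly minimum cost in randomized polynomial time. In particular, undirected Network Diversion has a randomized approximation scheme. Theorem 2 uses the safe family only through its oracle, so it applies to other hereditary requirements as well.

The exponent is far too large for experiments. Natural next questions are whether the scheme can be made deterministic, whether $\varepsilon$ can be removed from the exponent, and whether the problem can be solved exactly in polynomial time.

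## References

[1] M. Bentert, P. G. Drange, F. V. Fomin, P. A. Golovach, and T. Korhonen. "Two-sets cut-uncut on planar graphs". arXiv:2305.01314.

[2] M. Bentert, P. G. Drange, F. V. Fomin, and S. Simonnes. "Planar Network Diversion". arXiv:2502.16714.

[3] M. Bentert, F. V. Fomin, F. Hauser, and S. Saurabh. "The Parameterized Complexity Landscape of Two-Sets Cut-Uncut". arXiv:2408.13543.

[4] Yiyou Chen, Yizuo Chen, S. Dong, and H. Huang. "Minimal-Cost Intervention for Fairness". Manuscript, University of California, Los Angeles.

[5] B. V. Cherkassky. "A solution of a problem on multicommodity flows in a network". In: *Ekonomika i Matematicheskie Metody* 13 (1977).

[6] C. A. Cullenbine, R. K. Wood, and A. M. Newman. "Theoretical and computational advances for network diversion". In: *Networks* 62 (2013).

[7] N. D. Curet. "The network diversion problem". In: *Military Operations Research* 6 (2001).

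[8] Q. Duan. "A Polynomial-Time $O(\sqrt n)$-Approximation for Undirected Three-Terminal Reachability-Preserving Minimum Edge Cut". arXiv:2606.11483.

[9] Q. Duan. "An $O(\log n)$-Approximation for Three-Terminal Reachability-Preserving Minimum Edge Cut". arXiv:2607.20114.

[10] Q. Duan. "Directed Reachability-Preserving Minimum Edge Cut: Approximation and Planar Hardness". arXiv:2606.18225.

[11] Q. Duan and J. Xu. "On the Connectivity Preserving Minimum Cut Problem". arXiv:1309.6689.

[12] D. R. Karger and C. Stein. "A new approach to the minimum cut problem". In: *Journal of the ACM* 43 (1996).

[13] N. Kilbertus et al. "Avoiding Discrimination through Causal Reasoning". In: *Advances in Neural Information Processing Systems*. 2017.

[14] L. Lovász. "On some connectivity properties of Eulerian graphs". In: *Acta Mathematica Academiae Scientiarum Hungaricae* 28 (1976).

## A Appendix: Proof of the Sampling Lemma

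Fix $Z$ as in Lemma 3. Steps 1 and 2 of Guess are designed so that, once the groups inside $Z$ are secured, $O(q)$ small balls cover $Z$. Each useful iteration of Step 4 then brings two of these balls close together, so few iterations are needed.

A path *crosses* $Z$ if it meets both $Z$ and $V\setminus Z$. In any packing, the crossing paths have total weight at most $k$.

Call a connected set $Q\subseteq Z$ *heavy* if $d(K)\ge\mu$ whenever $Q\subseteq K\subseteq Z$. We will use the following test:

$$\text{a connected } Q\subseteq Z \text{ is heavy if it contains } u,v \text{ (possibly equal) with } \pi(u,v)\ge r. \tag{7}$$

Indeed, let $K'$ be the component of $G[K]$ containing $Q$. If $K'=Z$, then $d(K')=k\ge\mu$. Otherwise (4) gives $d(K')\ge r/3=\mu$.

For paths of total weight $w$, the probability that a sample contains none of them is $\prod_p(1+y_p/\mu)^{-1}$. Hence

$$e^{-w/\mu}\le\Pr[\text{none is sampled}]\le\frac{1}{1+w/\mu}. \tag{8}$$

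We first analyze an *ideal run*, in which crossing paths are never sampled and all other paths are sampled as usual. In an ideal run, every group lies inside $Z$ or outside $Z$. Every group contains an expensive vertex or a path from Step 1, so the groups inside $Z$ are heavy by (7).

**Lemma 4** (exchange). *Let $y$ be one of the maximum packings computed by Guess. Let $z$ be a packing that obeys the same rules and whose paths lie in a set $B$. In Step 2, assume also that every group is inside $B$ or disjoint from it. Then the paths of $y$ that meet $B$ weigh at least as much as $z$.*

*Proof.* Replacing those paths by $z$ gives a feasible packing. Trimming in Step 1 preserves feasibility and weight, so the trimmed packing is still maximum. □

### A.1 Covering $Z$

For $x\in Z$, write $B_\theta(x)=\{v\in Z:\pi(x,v)<\theta\}$. We call $x$

- *exposed* if the edges of $\delta(Z)$ with an end in $B_{8r}(x)$ cost at least $\mu/4$;
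- *anchored* if $x$ is expensive, or some vertex of $B_{3r}(x)$ equals or is adjacent to an expensive vertex of $Z$;
- *ordinary* if it is neither exposed nor anchored.

**Lemma 5.** *In an ideal run, with probability at least $3/4$, Step 1 samples for every ordinary $x$ a path inside $Z$ that meets $B_{4r}(x)$.*

*Proof.* Fix an ordinary $x$ and write $B_\theta$ for $B_\theta(x)$. Since $x$ is cheap, $x\in B_r$. Since $x$ is not exposed and $k\ge\mu$, we have $B_r\ne Z$.

Let $Q$ be a path in $Z$ from $x$ to $Z\setminus B_r$, stopped at its first vertex outside $B_r$. That vertex is cheap, so (2) gives $Q\subseteq B_{2r}$. By (7), $Q$ is heavy.

By the max-flow min-cut theorem, there is a flow of value $\mu$ from $Q$ to $V\setminus B_{3r}$. Stop its paths as soon as they leave $B_{3r}$. Those that end outside $Z$ weigh less than $\mu/4$, because $x$ is not exposed.

The remaining paths use only cheap vertices, because $x$ is not anchored. By (2) they lie in $B_{4r}$. Their ends $u\in Q$ and $v\in Z\setminus B_{3r}$ satisfy

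$$3r\le\pi(x,v)\le\pi(x,u)+\pi(u,v)\le2r+\pi(u,v).$$

So they obey the rules of Step 1. By Lemma 4, the paths of the computed packing that meet $B_{4r}$ weigh at least $3\mu/4$.

Every vertex of a trimmed path has price less than $2r$ from its start, so any two of its vertices have price less than $4r$. A trimmed path that meets $B_{4r}$ and crosses $Z$ therefore uses an edge of $\delta(Z)$ with an end in $B_{8r}$. Such paths weigh less than $\mu/4$.

Thus the paths inside $Z$ that meet $B_{4r}$ weigh at least $\mu/2$. By (8), all $L$ samples miss them with probability at most $(2/3)^L\le1/(4n)$. A union bound over $x$ finishes the proof. □

### A.2 Merging the Groups

**Lemma 6.** *Given $m$ disjoint heavy sets in $Z$, there is a packing inside $Z$ of weight at least $(m\mu-k)/2$ whose paths have ends in different sets, with at most $\mu$ weight ending in each set.*

*Proof.* We use linear programming duality. A dual solution gives lengths $\lambda_e\ge0$ to the edges of $G[Z]$ and values $z_g\ge0$ to the sets. For $g\ne g'$ it satisfies $\operatorname{dist}(g,g')+z_g+z_{g'}\ge1$, where distance is measured by $\lambda$ in $G[Z]$. Its value is $\sum_ec(e)\lambda_e+\mu\sum_gz_g$.

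Put $R_g=\max(0,\tfrac12-z_g)$. If $R_g$ and $R_{g'}$ are both positive, then $\operatorname{dist}(g,g')\ge R_g+R_{g'}$. So the open balls of radius $R_g$ around the sets are disjoint. For $0\le\theta<R_g$, the set $K_g(\theta)=\{v\in Z:\operatorname{dist}(g,v)\le\theta\}$ contains the heavy set $g$. Therefore

$$\mu\sum_gR_g\le\sum_g\int_0^{R_g}d(K_g(\theta))\,\mathrm d\theta.$$

We bound the contribution of each edge to the right side. An edge $e\in\delta(Z)$ meets at most one ball and contributes at most $c(e)/2$.

An edge $e=uv$ inside $Z$ contributes at most $c(e)\lambda_e$. This is clear if at most one ball meets it. If $u$ and $v$ lie in the balls of different sets $g$ and $g'$, it follows from

$$\big(R_g-\operatorname{dist}(g,u)\big)+\big(R_{g'}-\operatorname{dist}(g',v)\big)\le\lambda_e.$$

So every dual solution has value at least $\mu\sum_g(R_g+z_g)-k/2\ge(m\mu-k)/2$. □

**Lemma 7.** *In an ideal run, with probability at least $3/4$, at most $16q$ groups lie inside $Z$ after Step 2.*

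*Proof.* Consider a round that starts with $m$ groups inside $Z$ and ends with $m'$. Apply Lemma 6, and then Lemma 4 with $B=Z$. After the crossing paths are discarded, the computed packing has weight at least $(m\mu-3k)/2$ on paths inside $Z$.

Let $w_g\le\mu$ be the weight of these paths that end in group $g$. Then $\sum_gw_g\ge(m-3q)\mu$. By (8), some path ending in $g$ is sampled with probability at least $w_g/(w_g+\mu)\ge w_g/(2\mu)$.

Each group for which this happens merges with another group, and no new group appears. So the number of groups falls by at least half the number of such groups. This gives

$$\mathbb E[m']-3q\le\tfrac34(m-3q).$$

After $L$ rounds, the expected number of groups inside $Z$ is at most $3q+n(3/4)^L\le4q$. Markov's inequality finishes the proof. □

### A.3 Completing the Proof

*Proof of Lemma 3.* An ideal run satisfies the conclusions of Lemmas 5 and 7 with probability at least $1/2$.

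In each of the $2L$ samples of the actual run, (8) shows that no crossing path is chosen with probability at least $e^{-q}$. Given the history, this event is independent of the choices for the other paths. Each ideal history therefore occurs in the actual run with at least $e^{-2qL}$ times its ideal probability. So with probability at least $n^{-O(q)}$, no crossing path is sampled and both conclusions hold.

Given this, with probability at least $n^{-16q}/(16q+1)$, Step 3 makes $A$ exactly the union of the groups inside $Z$. Then (i) holds.

We now choose *centers*. Take one vertex from each group inside $Z$. Also take a maximal set of exposed vertices whose pairwise prices are at least $16r$. Their balls $B_{8r}$ are disjoint by (2), so there are at most $4k/\mu\le4q$ of them. There are at most $20q$ centers in all.

Every $x\in Z$ is within $\rho_A$-distance $16r$ of a center. For exposed vertices this follows from maximality. Anchored vertices are within $4r$ of $A$ by definition, and ordinary vertices are within $4r$ of $A$ by Lemma 5. Each vertex of $A$ is at distance zero from the center of its group. These bounds persist as $A$ grows.

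Consider the execution of Step 4 that always chooses the first listed path lying inside $Z$, and stops when there is none. It preserves (i).

Suppose it chooses a path with ends $u,v$, and let $x,x'$ be centers within $16r$ of them. Before the choice, $\rho_A(u,v)>64r$, so $\rho_A(x,x')>32r$. Afterwards $\rho_A(u,v)=0$, so $\rho_A(x,x')\le32r$. This can happen only once for each pair of centers, so the execution stops within $400q^2$ iterations. The actual Step 4 follows it, and stops at the same moment, with probability at least $n^{-1600q^2}/(400q^2+1)$.

When it stops, the maximum packing for the final $A$ has no path inside $Z$. Its paths that meet $Z$ all cross $Z$, and so weigh at most $k$. Lemma 4 with $B=Z$ gives (ii). The product of the three probabilities is at least $n^{-O(q^2)}$. □
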